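# Agnostic Matrix Completion with Weak Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much very noisy features can help to complete an arbitrary bounded matrix from an arbitrary pattern of entries. Suppose that the $n$ rows and columns have features that give unbiased estimates of the first two moments of their factors in some rank-$k$ approximation with bounded factors. The feature noise must be light-tailed, independent across rows and columns, and independent of the sampling. It may exceed the signal by any constant factor.

We give polynomial-time algorithms for the squared loss with three guarantees, where $\tilde O$ hides polynomial factors in $k$ and $\log n$. First, if the approximation has total error $\mathcal C^*$ on the observed entries, we find a rank-$k$ matrix with error $\mathcal C^*+\tilde O(\sqrt{n\mathcal C^*}+n)$. Without features, reaching error $n^{1.99}$ is NP-hard even when $\mathcal C^*=0$. Second, from $m$ samples of any distribution we predict with expected excess risk $\tilde O(n/m)$, which is optimal up to the hidden factors. Third, column features alone give $\tilde O((n/m)^{3/4})$. To our knowledge, the best earlier efficient rate without assumptions on the matrix or the distribution was $\sqrt{n/m}$.

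## 1 Introduction

Matrix completion problems often come with descriptions of the rows and columns, such as user profiles or item attributes. Features that span the latent spaces exactly make the problem much easier [13, 27]. Real features are noisy, so it is important to know what remains of this benefit.

Chiang, Hsieh and Dhillon [5] posed this question in the distribution-free setting. Their DirtyIMC estimator needs $O(\min(\mathcal N\sqrt n,\mathcal N^2\log n)/\epsilon^2)$ samples, where $\mathcal N$ is the trace norm of the part of the matrix that the features miss. This improves on trace-norm completion when $\mathcal N=o(n)$. If every feature carries a constant amount of noise, however, $\mathcal N$ is typically of order $n$ and the improvement disappears. This is natural, since $\Omega(n)$ parameters then remain to be learned.

In this paper, we show that such features have a large *computational* value. We consider features with independent, light-tailed noise that can be debiased and does not depend on the sampling (Definition 1). They describe the bounded factors of a reference matrix of rank $k$. The bounded matrix to be completed need not be close to the reference, and their difference need not be random. For the squared loss, and up to polynomial factors in $k$ and $\log n$, our contributions are the following.

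- We approximate rank-constrained least squares on any pattern. The output has rank $k$, and its error is at most $1+\epsilon$ times that of the reference, plus $\tilde O(n/\epsilon)$.
- We show that $\tilde O(n/\epsilon)$ samples from any distribution suffice to come within $\epsilon$ of the risk of the reference, in expectation and in polynomial time. This is optimal.
- We show that $\tilde O(n/\epsilon^{4/3})$ samples suffice when only one side of the matrix has features.
- We extend the first result to arbitrary unweighted pairwise constraints, which include those of semi-supervised clustering.

The hidden polynomials have large degree, so the results are asymptotic, and we report no experiments. Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the results, and Section 5 applies them to clustering. Algorithms and proofs are in the appendices.

## 2 Related Work

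Distribution-free guarantees are known for the trace norm [23] and the max norm [24]. For the squared loss, the max norm gives excess risk $\tilde O(\sqrt{L^*n/m}+n/m)$, where $L^*$ is the risk of the reference [25, 8]. This is of order $\sqrt{n/m}$ unless the reference is nearly perfect. The fast rates of [18, 15] allow constant noise, but they need a noise model and restrict the sampling distribution. Fitting a matrix of prescribed rank is NP-hard [20, 10], and relaxed versions are conditionally hard [11]. Relative-error approximations are known when the pattern itself has low rank [21].

Later analyses of side information include [4, 16], whose distribution-free bounds also decay as $m^{-1/2}$. Yang and Ma [28] obtain sharp results for inexact features under uniform sampling and incoherence, with an additional error proportional to the mismatch of the subspaces. These works treat features as deterministic. Our stochastic assumption is not comparable to theirs.

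Our first result is closest to work on constraint satisfaction with noisy advice [9, 6]. For Max 2-Lin with $m$ constraints and advice of bias $\rho$, Ghoshal, Makarychev and Makarychev [9] obtain additive error $O(\sqrt{nm}/\rho)$. Up to logarithms, we replace $m$ by $n/\rho^2$ plus the number of constraints that the reference violates.

We borrow several tools: moment correction from errors-in-variables regression [17], the log-determinant potential from metric learning [7], multiplicative weights [1], and the leave-one-out argument [12]. Handling most rows and columns first resembles partial completion [14]. The last step of our fitting algorithm linearizes the objective around estimated coefficients, as in [2, 9]. The main new ingredient is the localization procedure of Lemma 1.

## 3 A Model for Matrix Completion with Weak Features

We call the rows and columns *items*, and let $n\ge2$ be their total number. A set $\Omega$ of entries is then a simple graph on the items. Each entry $e=ij$ has an arbitrary fixed value $R_e\in[-2,2]$. A solution $z$ gives each item a factor $z_i\in\mathcal Z$ and predicts

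$$f_{ij}(z)=\bar z_i^TM_{ij}\bar z_j,\qquad \bar z_i=(1,z_i).$$

Here the matrices $M_{ij}=M_{ji}^T$ are known and have spectral norm at most one.

In matrix completion, $\mathcal Z$ is the unit ball of $\mathbb R^k$ and $f_{ij}(z)=z_i^Tz_j$. For later use we also allow general $M_{ij}$, non-bipartite graphs, and any explicitly listed finite subset of the ball as $\mathcal Z$. Fix an unknown reference solution $z^*$ and write $f^*=f(z^*)$.

**Definition 1.** *The features have noise level $\nu\ge1$ if the feature of each item $i$ yields a symmetric matrix $S_i$ with*

$$\mathbb E S_i=\bar z_i^*\bar z_i^{*T},\qquad \|p^TS_ip'\|_{\psi_1}\le\nu\quad\text{for all unit vectors }p,p'.$$

*The $S_i$ must be independent of each other and of the observed positions.*

Here $\|Y\|_{\psi_1}=\inf\{t:\mathbb Ee^{|Y|/t}\le2\}$, and we assume that $\nu$ is known. Two examples follow.

- **Additive noise.** Let $x_i=z_i^*+\xi_i$, where $\xi_i$ is centered and $\tau$-subgaussian with known covariance $\Sigma_i$. Then $S_i=\bar x_i\bar x_i^T-\mathrm{diag}(0,\Sigma_i)$ has $\nu=O(1+\tau^2)$. This is a stochastic version of the setting of [5, Theorem 3] in which *every* item is corrupted.
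- **Mostly wrong features.** Let $x_i=z_i^*$ with known probability $\rho$. Otherwise let $x_i$ be a draw $x'$ from a known distribution on the ball. Then $S_i=(\bar x_i\bar x_i^T-(1-\rho)\mathbb E\bar x'\bar x'^T)/\rho$ has $\nu=O(1/\rho)$.

The features are *two-sided* if all items have them. They are *one-sided* if the graph is bipartite and only the columns have them.

We consider two tasks. In *fitting*, we are given $R$ on $\Omega$ and minimize

$$\mathcal C(z)=\sum_{e\in\Omega}(f_e(z)-R_e)^2.$$

In *prediction*, as in [5], we see $m$ entries drawn i.i.d. from an unknown distribution $P$. We then seek a matrix $\hat R$ with small risk $L(\hat R)=\mathbb E_{e\sim P}(\hat R_e-R_e)^2$.

## 4 Theoretical Analysis

We first show that weak features convert an approximation of the *entries* $f^*$ into confidence regions for the *factors* $z^*$. Both main theorems follow from this.

### 4.1 Preliminaries

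Let $\kappa=k+1$ and $B=\lceil C_0k\log(nk\nu)\rceil$, where $C_0$ is a sufficiently large universal constant. We often use that $B/\kappa$ and $B/\log n$ exceed any given constant. The notation $\tilde O$ hides powers of $B$. We treat eigendecompositions and convex programs of polynomial size as polynomial-time primitives, and do not track rounding errors.

**Frames.** A frame for item $i$ consists of a center $\hat z_i$ in the unit ball and a matrix $C_i=\sum_{\alpha=1}^k s_{i\alpha}^2p_{i\alpha}p_{i\alpha}^T$. The $p_{i\alpha}$ are orthonormal, and $0<s_{i\alpha}\le2$. Put $s_{i0}=1$. Let $L_i$ be the linear map

$$(1,z)\mapsto\big(1,\ (p_{i\alpha}^T(z-\hat z_i)/s_{i\alpha})_{\alpha=1}^k\big),$$

and let $a_i=L_i\bar z_i^*$ be the unknown coordinates of the reference. Given a vector $g$ with entries $g_e\in[-2,2]$, define

$$A_{ij}=L_i^{-T}M_{ij}L_j^{-1}-g_{ij}\mathbf e_0\mathbf e_0^T,\qquad\text{so that}\qquad a_i^TA_{ij}a_j=f^*_{ij}-g_{ij}.\tag{1}$$

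Row $\alpha$ of $L_i$ has norm at most $\sqrt2/s_{i\alpha}$, and column $\alpha$ of $L_i^{-1}$ has norm at most $\sqrt2s_{i\alpha}$. For $0\le\alpha,\beta\le k$ we have

$$|A_{ij}^{\alpha\beta}|\le4s_{i\alpha}s_{j\beta},\qquad |s_{i\alpha}a_{i\alpha}|\le2.\tag{2}$$

**Clocks.** To obtain fresh data in each iteration, put $T=B^{16}$ and give every item and every edge an independent clock, uniform on $\{1,\dots,2T\}$. In step $t\le T$, the objects with clock $t$ *expire*, and the features of the expiring items may be read. Clocks are not inspected before they expire.

Given the history, each remaining object therefore expires independently with probability $\pi=1/(2T-t+1)\in[1/(2T),1/T]$, and the remaining features keep their original law. An edge is *live* while neither it nor an endpoint has expired. It *survives* if it is live after step $T$, which happens with probability $1/8$.

### 4.2 Localizing the Factors

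**Definition 2.** *A chart of scale $H$ around $g$ consists of a frame for every item, weights $c_i\ge1/(3n)$ that sum to one, and an edge set $E$, such that*

$$\sum_i c_i\|a_i\|^2\le B,\qquad\quad \sum_{j:\,ij\in E}\|A_{ij}\|_F^2\le B^4c_iH\quad\text{for every }i.\tag{3}$$

The first condition says that the frames contain the reference on average. The second says that moving within the frames keeps the predictions on $E$ close to $g$.

For a number $m\ge\max(n,|\Omega|)$, put

$$H_0=\nu^2B^{53}n\quad\text{(two-sided)},\qquad H_0=\nu B^{53}\sqrt{nm}\quad\text{(one-sided)}.$$

**Lemma 1 (Localization).** *Let $g$ and $H\ge H_0$ be determined by the history, and suppose that $\sum_e(g_e-f_e^*)^2\le2^{-10}H$ over the live edges. There is a polynomial-time procedure that uses at most $B^{15}$ steps and reads no value of $R$. With conditional probability at least $1-e^{-B/2}$, it returns at most $B$ charts of scale $H$ around $g$, whose edge sets partition the edges that are then live.*

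The idea is as follows. If the frames are too wide, then $\sum\|A_{ij}\|_F^2$ is large while $\sum(a_i^TA_{ij}a_j)^2$ is small. The difference is bilinear in the moments $a_ia_i^T$ and $a_ja_j^T$. Features say little about a narrow direction of a frame. By (2), however, a term with a large coefficient has wide directions on at least one side. We estimate that side from the features and update the frame on the other side.

### 4.3 Approximation and Sample Complexity

**Theorem 1 (Fitting).** *Let $\Omega$ and $R$ be arbitrary as in Section 3, and suppose that two-sided features of noise level $\nu$ are given. With probability at least $1-n^{-10}$, a polynomial-time algorithm finds $z\in\mathcal Z^n$ with*

$$\mathcal C(z)\le\mathcal C(z^*)+B^{54}\Big(\nu\sqrt{n\,\mathcal C(z^*)}+\nu^2n\Big).$$

In particular, $\mathcal C(z)\le(1+\epsilon)\mathcal C(z^*)+\tilde O(\nu^2n/\epsilon)$ for every $\epsilon\in(0,1]$. The additive term does not grow with the number of observations. If the features describe an optimal solution, we obtain an approximation scheme for low-rank approximation with missing entries, up to that term. The features are indispensable, as a variant of the standard reductions [20, 11] shows.

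**Proposition 1.** *Fix $\delta>0$. For matrix completion with $k=3$ and no features, it is NP-hard to distinguish $\min_z\mathcal C(z)=0$ from $\min_z\mathcal C(z)>n^{2-\delta}$.*

For prediction we do not require a low-rank output, and the square-root term can then be removed.

**Theorem 2 (Prediction).** *For every matrix $R$ with entries in $[-2,2]$ and every distribution $P$, a polynomial-time algorithm with $m$ samples and features of noise level $\nu$ returns $\hat R$ such that*

$$\mathbb E L(\hat R)\le L(f^*)+\begin{cases}B^{49}\,\nu\, n/m&\text{for two-sided features,}\\ B^{49}\sqrt\nu\,(n/m)^{3/4}&\text{for one-sided features.}\end{cases}$$

*In the one-sided case, the row factors of $z^*$ may be chosen to minimize $L(f^*)$.*

For constant $\nu$, the sample complexities are $\tilde O(n/\epsilon)$ and $\tilde O(n/\epsilon^{4/3})$. The max-norm guarantee requires order $n/\epsilon^2$ samples when $L(f^*)$ is a constant.

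In inductive matrix completion, the bilinear map that links the features is unknown. Let $X^*,Y^*$ be the noiseless feature matrices, with $k$ columns and with rows $z_i^*$. The one-sided bound already competes with every $X^*MY^{*T}$ with $\|M\|\le1$, because $M$ can be absorbed into the row factors. For constant feature dimension, which is also the setting of the analysis in [5], the two-sided bound extends as well.

**Corollary 1.** *Given two-sided features of noise level $\nu$ for $X^*,Y^*$, one can compute $\hat R$ in time $n^{O(k^2)}\mathrm{poly}(m,B)$ with*

$$\mathbb EL(\hat R)\le\min_{\|M\|\le1}L(X^*MY^{*T})+\tilde O(\nu n/m).$$

The two-sided rate cannot be improved beyond the hidden factors.

**Proposition 2.** *Let $m\ge n\ge4$ and $k=1$, and let the features have standard Gaussian additive noise. Every estimator has $\mathbb EL(\hat R)-L(f^*)\ge cn/m$ on some instance, where $c>0$ is universal.*

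We do not claim that the one-sided exponent $3/4$ is optimal. Also, Proposition 1 concerns fitting only. It gives no lower bound for prediction without features.

## 5 Application to Semi-supervised Clustering

Suppose that $n$ items are to receive labels in $\{1,\dots,k\}$. Each pair carries at most one constraint, which may be any relation between its two labels. Must-link and cannot-link constraints are examples, as are the edges of a signed network.

**Corollary 2.** *Let a reference labeling violate $V^*$ constraints. Suppose that each item independently comes with a guess, which is its reference label with known probability $\rho$ and is uniform otherwise. With probability at least $1-n^{-10}$, one can find in polynomial time a labeling that violates at most $V^*+\tilde O(\sqrt{nV^*}/\rho+n/\rho^2)$ constraints.*

*Proof.* Let $\mathcal Z$ be the standard basis and let $R=0$. Let $M_{ij}$ be the $0/1$ matrix of violating label pairs, divided by $k$ and padded with a zero row and column. Then $k^2\mathcal C(z)$ counts violations, and Theorem 1 applies with $\nu=O(1/\rho)$. □

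## Appendix A: Computing the Charts

Fix $g$, $H$ and weights $c_i\ge\max\{1/(3n),\deg_\Omega(i)/(6m)\}$ that sum to one. Put

$$\Lambda_i=c_iH,\qquad V_e=\|A_e\|_F^2-(A_e^{00})^2,\qquad V(F)=\sum_{e\in F}V_e.$$

**Choosing a side.** Let $w_{i\alpha}=s_{i\alpha}$ if item $i$ has a feature. Otherwise let $w_{i\alpha}=\sqrt\theta$, where $\theta=H/(mB^7)$. In a sum over the neighbors $j$ of $i$, abbreviate

$$\lambda=w_{j\beta}/w_{i\alpha},\qquad \lambda'=w_{j\beta'}/w_{i\alpha'}.$$

Let $h(t)$ equal $1$, $\frac12$ or $0$ according as $t>1$, $t=1$ or $t<1$. Thus $h(t)+h(1/t)=1$. For edge sets $F$ and $E$, define

$$\sigma_i=\sum_{j:\,ij\in F}\ \sum_{(\alpha,\beta)\ne(0,0):\,\lambda\ge1}(A_{ij}^{\alpha\beta}a_{j\beta})^2,\tag{4}$$

$$\Gamma_i^{\alpha\alpha'}=\sum_{j:\,ij\in E}\sum_{\beta,\beta'}h(\lambda/\lambda')A_{ij}^{\alpha\beta}A_{ij}^{\alpha'\beta'}\Big[h(\lambda\lambda')a_{j\beta}a_{j\beta'}+(1-h(\lambda\lambda'))\delta_{\beta\beta'}\Big].\tag{5}$$

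To *estimate* these quantities, spend one step and replace $a_ja_j^T$ by $\chi_j\pi^{-1}L_jS_jL_j^T$, where $\chi_j$ indicates that $j$ expires. If $j$ has no feature, replace $a_ja_j^T$ by zero.

**Updating a frame.** Given a matrix $G$, form

$$Q^+=L_i^T(I+G+G^T+2G^TG)L_i.$$

The middle factor equals $\frac12I+\frac12(I+2G)^T(I+2G)$, so $Q^+$ is positive definite. Complete the square:

$$\bar z^TQ^+\bar z=\gamma+(z-z')^TC'^{-1}(z-z').$$

The new center is the projection of $z'$ onto the unit ball in the norm defined by $C'^{-1}$. The new $C_i$ is $C'$ with all eigenvalues above $4$ lowered to $4$.

**Algorithm 1: One chart.** Start with $\hat z_i=0$ and $C_i=I$, and let $\eta=B^{-12}$. Repeat the following for at most $B^{14}$ rounds, and report failure if nothing is returned.

1. Greedily choose a maximal set $F$ of live edges such that $\sum_{e\in F,\,e\ni i}V_e\le\Lambda_i$ for every $i$. Call $i$ *full* if this sum exceeds $\Lambda_i/2$.
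2. Estimate (4). Let $J_1=\{i:\hat\sigma_i>(2^9B+1)\Lambda_i\}$, and let $F_1$ be the edges of $F$ that avoid $J_1$.
3. Let $J_2=\{i:\sum_{e\in F_1,\,e\ni i}(A_e^{00})^2>B^4\Lambda_i/2\}$. Let $E$ be the edges of $F_1$ that avoid $J_2$ and are still live.
4. If $V(F)\le H/64$, return the frames, the weights and $E$. Call an item *bad* if it is full or lies in $J_1\cup J_2$.
5. Otherwise, if $V(E)\ge H/128$, estimate (5) and update each frame with $G=\eta\hat\Gamma_i/\Lambda_i$.

**Covering all edges.** Call Algorithm 1 a total of $K=\lceil6\log_2n\rceil$ times, with weights

$$c_i=\frac13\left(\frac1n+\frac{\deg_\Omega(i)}{2|\Omega|}+\frac{2^{b_i}}{\sum_j2^{b_j}}\right),\tag{6}$$

where $b_i$ counts the earlier calls in which $i$ was bad. Assign each edge that is still live to the first chart that contains it.

## Appendix B: Proofs

We use the following form of Bernstein's inequality, which follows from [26, Theorem 6.2] by dilation. Let the $\xi_l$ be independent and centered with $\|\xi_l\|_{\psi_1}\le1$. Let the $E_l$ be fixed $d\times d$ matrices with $\|\sum E_lE_l^T\|,\|\sum E_l^TE_l\|\le v^2$. Then, for a universal constant $C$,

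$$\Pr\Big(\Big\|\sum_l\xi_lE_l\Big\|>CvB\Big)\le2de^{-B}.\tag{7}$$

### Proof of Lemma 1

We begin with three lemmas.

**Lemma 2.** *For any vectors $a_i$, the matrices (5) satisfy*

$$2\sum_i\langle\Gamma_i,a_ia_i^T-I\rangle=\sum_{ij\in E}\big[(a_i^TA_{ij}a_j)^2-\|A_{ij}\|_F^2\big].$$

*Proof.* The matrix $\Gamma_i+\Gamma_i^T$ is given by (5) without the factor $h(\lambda/\lambda')$. Fix an edge and four indices, and put

$$x=a_{i\alpha}a_{i\alpha'},\quad y=a_{j\beta}a_{j\beta'},\quad x_0=\delta_{\alpha\alpha'},\quad y_0=\delta_{\beta\beta'},\quad t=h(\lambda\lambda').$$

Seen from $j$, the weight $t$ becomes $1-t$. The coefficient of $A_{ij}^{\alpha\beta}A_{ij}^{\alpha'\beta'}$ on the left is therefore

$$(x-x_0)(ty+(1-t)y_0)+(y-y_0)((1-t)x+tx_0)=xy-x_0y_0.$$

Summing over indices and edges gives the claim. □

Call an expression

$$\sum_j\sum_{\alpha,\beta,\alpha',\beta'}q\,A_{ij}^{\alpha\beta}A_{ij}^{\alpha'\beta'}a_{j\beta}a_{j\beta'}$$

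*readable* at $i$ if the following conditions hold.

- It runs over live edges, and its matrices and coefficients are determined by the history.
- The matrices obey (2), and $\sum_j\|A_{ij}\|_F^2\le B^4\Lambda_i$.
- The coefficients $q\in[0,1]$, which may depend on all indices, vanish unless $\lambda\lambda'\ge1$.

In Algorithm 1, $\sigma_i$ is readable once the $(0,0)$ entries are set to zero. So is the unknown part of each entry of $\Gamma_i$.

**Lemma 3.** *Let $H\ge H_0$. With conditional probability at least $1-2e^{-B}$, the estimate of a readable sum has error at most $\Lambda_i/B^3$. For two-sided features the error is at most $\nu B^{23}\sqrt{\Lambda_i}$, and this remains true if $\chi_j/\pi$ is replaced by $1$.*

*Proof.* Suppose first that the neighbors of $i$ have features. The estimate is unbiased, and its terms are independent over $j$. The $(\beta,\beta')$ entry of $\chi_j\pi^{-1}L_jS_jL_j^T$ has $\psi_1$ norm at most $4T\nu/(s_{j\beta}s_{j\beta'})$. By (2), whenever $\lambda\lambda'\ge1$,

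$$\frac{|A_{ij}^{\alpha\beta}A_{ij}^{\alpha'\beta'}|}{s_{j\beta}s_{j\beta'}}\le\|A_{ij}\|_F\frac{|A_{ij}^{\alpha\beta}A_{ij}^{\alpha'\beta'}|^{1/2}}{s_{j\beta}s_{j\beta'}}\le4\|A_{ij}\|_F\sqrt{\frac{s_{i\alpha}s_{i\alpha'}}{s_{j\beta}s_{j\beta'}}}\le4\omega\|A_{ij}\|_F.$$

Here $\omega=1$ in the two-sided case and $\omega=2/\sqrt\theta$ in the one-sided case. Thus the centered $j$-th term has $\psi_1$ norm $O(T\nu\kappa^4\omega\|A_{ij}\|_F)$. By (7), the error is at most

$$O\big(T\nu\kappa^4\omega B^3\sqrt{\Lambda_i}\big)\le\nu\omega B^{23}\sqrt{\Lambda_i}.$$

In both cases the choice of $H_0$ gives $\Lambda_i\ge H/(3n)\ge\nu^2\omega^2B^{52}$, so the error is at most $\Lambda_i/B^3$. The same bounds hold without the factor $\chi_j/\pi$.

Now suppose that the neighbors have no features, so that the estimate is zero. Here $\lambda\lambda'\ge1$ means $s_{i\alpha}s_{i\alpha'}\le\theta$. By (2), $|A_{ij}^{\alpha\beta}a_{j\beta}|\le8s_{i\alpha}$. The sum therefore has absolute value at most

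$$64\kappa^4\theta\deg_\Omega(i)\le384\kappa^4\theta mc_i\le\Lambda_i/B^3.\qquad\square$$

Define the potential of a frame by $\phi_i=\|a_i\|^2+\log\det C_i$.

**Lemma 4.** *An update with $G$ increases $\phi_i$ by at most*

$$2\langle G,a_ia_i^T-I\rangle+2\|Ga_i\|^2+24\kappa\|G\|_F^2.$$

*Proof.* Put $\phi(Q)=\bar z_i^{*T}Q\bar z_i^*-\log\det Q$, so that $\phi_i=\phi(L_i^TL_i)$. With $N=I+G+G^T+2G^TG$,

$$\phi(Q^+)-\phi_i=2a_i^TGa_i+2\|Ga_i\|^2-\log\det N.$$

If $\|G\|_F\le1/4$, use $N\succeq I+G+G^T$ and $\log(1+t)\ge t-t^2$ for $t\ge-1/2$. This gives $\log\det N\ge2\operatorname{tr}G-4\|G\|_F^2$. If $\|G\|_F>1/4$, then $N\succeq I/2$ gives

$$2\operatorname{tr}G-\log\det N\le2\sqrt\kappa\|G\|_F+\kappa\le24\kappa\|G\|_F^2.$$

It remains to check that passing from $Q^+$ to a frame does not raise the potential. Since $\det Q^+=\gamma/\det C'$,

$$\phi(Q^+)=\gamma-\log\gamma+(z_i^*-z')^TC'^{-1}(z_i^*-z')+\log\det C'.$$

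First, $\gamma-\log\gamma\ge1$. Second, projecting $z'$ does not increase its distance to $z_i^*$, which lies in the ball. After the projection, an eigenvalue $t$ of $C'$ contributes $u^2/t+\log t$ for some $|u|\le2$. This is increasing for $t\ge4$, so lowering $t$ to $4$ does not increase it. □

We now analyze one call of Algorithm 1. Assume that every estimate meets the bound of Lemma 3 and that every feature read has $\|S_j\|\le\nu B^2$. Then

$$|\hat\sigma_i-\sigma_i|\le\Lambda_i,\qquad\|\hat\Gamma_i-\Gamma_i\|_F\le\Lambda_i/B^2.$$

Let $\Psi=\sum_ic_i\phi_i$, which starts at most $2$. We show by induction that every update decreases $\Psi$.

*Step 1: the frames contain the reference.* Let $D_i=\mathrm{diag}(s_{i0},\dots,s_{ik})$. By (2) and the bounds on the rows of $L_j$, we have $\hat\Gamma_i=D_iG_0D_i$ with $\|G_0\|\le(nB\nu)^{O(1)}$. Since $\|D_i\|,\|D_iL_i\|\le2$, it follows that

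$$\|Q^+-L_i^TL_i\|\le(nB\nu)^{O(1)}.$$

The lower right blocks of these two matrices are $C'^{-1}$ and $C_i^{-1}$. Hence $\|C_i^{-1}\|\le(nB\nu)^{O(1)}$ throughout the $B^{14}$ rounds, with a universal exponent. For large $C_0$ this gives $\log\det C_i\ge-B/2$. Therefore $\Psi\ge-B/2$, and $\Psi\le2$ implies

$$\sum_i\Lambda_i\|a_i\|^2\le BH.\tag{8}$$

*Step 2: few items are discarded.* By the choice of $F$ and (8),

$$\sum_i\sigma_i\le\sum_j\Lambda_j\|a_j\|^2\le BH.$$

Items in $J_1$ have $\sigma_i>2^9B\Lambda_i$, so their total weight is $c(J_1)\le2^{-9}$. All other items have $\sigma_i\le2^{10}B\Lambda_i$. Each index pair of an edge has $\lambda\ge1$ when seen from at least one endpoint. Hence

$$\sum_{ij\in F_1}\ \sum_{(\alpha,\beta)\ne(0,0)}(A_{ij}^{\alpha\beta}a_{i\alpha}a_{j\beta})^2\le\sum_{i\notin J_1}\sigma_i\|a_i\|^2\le2^{10}B^2H.$$

By (1), Cauchy–Schwarz and the hypothesis on $g$, it follows that $\sum_{F_1}(A_e^{00})^2\le2^{12}\kappa^2B^2H$. Thus

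$$c(J_2)\le2^{14}\kappa^2/B^2\le2^{-9}.$$

The set $E$ satisfies the second condition of (3) by construction. Let $\sigma_i^+$ be the sum (4) taken over $E$, now without excluding $(0,0)$. Let

$$W_i=\sum_{j:\,ij\in E}\sum_{\alpha,\beta}(A_{ij}^{\alpha\beta}a_{i\alpha}a_{j\beta})^2.$$

Since $E$ avoids $J_1\cup J_2$, the same argument gives

$$\sigma_i^+\le B^4\Lambda_i,\qquad\sum_iW_i\le2\sum_i\sigma_i^+\|a_i\|^2\le2B^5H.\tag{9}$$

*Step 3: an update makes progress.* By Lemma 4, the change of $\Psi$ is at most

$$\frac{2\eta}H\sum_i\langle\hat\Gamma_i,a_ia_i^T-I\rangle+\frac{\eta^2}H\sum_i\frac{2\|\hat\Gamma_ia_i\|^2+24\kappa\|\hat\Gamma_i\|_F^2}{\Lambda_i}.\tag{10}$$

By Lemma 2, (1), (8) and $V(E)\ge2^{-7}H$, the first term is at most $\eta(2^{-10}-2^{-7}+4/B)$.

For the second term, write $\hat\Gamma_i=\Gamma_i'+\Gamma_i''$, where $\Gamma_i'$ is the part of (5) that contains $a_{j\beta}a_{j\beta'}$. The remainder consists of the known part and the estimation error, so $\|\Gamma_i''\|_F\le2B^4\Lambda_i$.

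A nonzero term of $\Gamma_i'$ has $\lambda\ge\lambda'$ and $\lambda\lambda'\ge1$, and therefore $\lambda\ge1$. Cauchy–Schwarz now gives

$$\|\Gamma_i'a_i\|^2\le\kappa^3\sigma_i^+W_i,\qquad\|\Gamma_i'\|_F^2\le\kappa\sigma_i^+\sum_{j:\,ij\in E}\|A_{ij}\|_F^2\|a_j\|^2.$$

By (3), (8) and (9), the second term of (10) is $O(\eta^2\kappa^3B^9)=\eta\cdot O(\kappa^3/B^3)$. Hence $\Psi$ falls by at least $2^{-8}\eta$. This completes the induction and shows that there are at most $2^8B^{13}$ updates.

*Step 4: termination.* We always have $V(F)\le H/2$. Call a round unlucky if the expirations in line 2 remove more than $2^{-8}H$ of $V(F)$. By Markov's inequality, this has conditional probability at most $384/T\le1/16$. In any other round that does not return,

$$V(E)\ge(2^{-6}-2\cdot2^{-9}-2^{-8})H=2^{-7}H,$$

so an update is made. The probability that at least half of $B^{14}$ rounds are unlucky is at most $2^{-B^{14}}$. Otherwise the call returns, because $B^{14}/2>2^8B^{13}$. Its output is a chart by (8).

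*Step 5: coverage.* At the return, $V(F)\le H/64$, so the full items have weight at most $1/16$. The bad items thus have weight at most $1/16+2^{-8}<1/12$. By (2), $V_e=O(\kappa^2)$, which is less than every $\Lambda_i/2$. Maximality of $F$ then shows that $E$ contains every live edge without a bad endpoint.

By (6), each call multiplies $\sum_i2^{b_i}$ by at most $5/4$. At the end,

$$2^{b_i}\le n(5/4)^K<2^{K/2}.$$

Each item is therefore bad in fewer than half of the calls, so every edge that is still live belongs to some chart.

The calls use at most $2KB^{14}\le B^{15}$ steps. A union bound over the estimates, the feature norms and the unlucky rounds gives failure probability at most $e^{-B/2}$. □

### Proof of Theorem 1

We run the following procedure for $H=H_0,2H_0,\dots$, up to the first value that is at least $2^{14}|\Omega|$, and return the cheapest solution. Consider the first value with $H\ge2^{10}\mathcal C(z^*)$. It satisfies $H\le H_0+2^{11}\mathcal C(z^*)$.

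*Charts.* Apply Lemma 1 with $g=R$ in $B$ separate passes, each with its own independent clocks. Assign every edge to the first pass in which it survives. All edges are assigned except with probability $n^2(7/8)^B$. Restricting the charts to their assigned edges gives at most $B^2$ charts that partition $\Omega$.

Fix a pass, and condition on all clocks and on the features read in that pass. Its restricted charts are then fixed, and the endpoints of their edges have features that this pass has not read. Estimate (5) in each chart using all of these features. By the last part of Lemma 3 and a union bound, with high probability every chart and item satisfy

$$\|\hat\Gamma_i-\Gamma_i\|_F\le\nu B^{24}\sqrt{\Lambda_i}\le c_i\Delta,\qquad\text{where }\Delta=\nu B^{24}\sqrt{3nH}.$$

The total failure probability so far is at most $n^{-10}$.

*A convex program.* Introduce variables $\mu_i\in\mathrm{conv}\{\bar z\bar z^T:z\in\mathcal Z\}$, shared by all charts. For the unit ball this hull is

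$$\{\mu\succeq0:\ \mu^{00}=1,\ \operatorname{tr}\mu\le2\},$$

because the extreme points of a semidefinite set with two linear constraints have rank at most one [19].

Let $\mathcal C(\mu)$ be the expected cost of independent factors with moments $\mu_i$. In each chart, put $\tilde\mu_i=L_i\mu_iL_i^T$, and let $\Gamma_i(\mu)$ be (5) with $a_ja_j^T$ replaced by $\tilde\mu_j$. Taking expectations in Lemma 2 gives

$$\mathcal C(\mu)=\sum_{\text{charts}}\Big[\sum_{e\in E}\|A_e\|_F^2+2\sum_i\langle\Gamma_i(\mu),\tilde\mu_i-I\rangle\Big].$$

Let $\hat{\mathcal C}(\mu)$ be the affine function obtained by replacing $\Gamma_i(\mu)$ with $\hat\Gamma_i$. Minimize it subject to the following convex constraints in every chart:

$$\sum_ic_i\operatorname{tr}\tilde\mu_i\le B,\qquad\|\Gamma_i(\mu)-\hat\Gamma_i\|_F\le c_i\Delta\quad\text{for all }i.$$

The moments of $z^*$ are feasible. Every feasible point satisfies

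$$|\mathcal C(\mu)-\hat{\mathcal C}(\mu)|\le B^2\cdot2\Delta(B+\kappa)\le4B^3\Delta.$$

Hence the minimizer has $\mathcal C(\mu)\le\mathcal C(z^*)+8B^3\Delta$.

*Rounding.* The function $\mathcal C(\mu)$ is affine in each $\mu_i$. Replace the $\mu_i$ one at a time by a best matrix $\bar z_i\bar z_i^T$. This requires a search over a finite set or the minimization of a quadratic over a ball, both of which take polynomial time. The cost never increases. Substituting the bound on $H$ into $8B^3\Delta$ proves the theorem. □

### Proof of Theorem 2

We may assume $m\ge n$, since otherwise the zero matrix meets the bound. We first fix a graph $\Omega$ with at most $m+1$ edges, and predict each survivor without using its own value. Use $m+1$ in place of $m$ in Lemma 1.

*The phases.* Start with $g=0$ and the smallest $H\in\{H_0,2H_0,\dots\}$ that is at least $2^{12}|\Omega|$. The hypothesis of Lemma 1 then holds. Each phase does the following.

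1. Apply Lemma 1 to $(g,H)$. If it reports failure, keep $g$ and go to the next phase.
2. Let $\mathcal K$ be the set of vectors $u$ on the live edges, with entries in $[-2,2]$, such that for each chart some block matrix $Z$ with trace norm $\|Z\|_*\le B$ satisfies
$$u_{ij}=g_{ij}+\langle A_{ij},Z_{ij}\rangle/\sqrt{c_ic_j}\qquad(ij\in E,\ i<j).$$
3. Spend one step. For each edge that was live before it, let $\chi_e$ indicate that the edge's own clock expires, and put $\tilde R_e=\chi_eR_e/\pi$. Replace $g$ by the Euclidean projection $g^+$ of $\tilde R$ onto $\mathcal K$.

After each phase, store $g$ as a candidate and halve $H$. The last phase has $H=H_0$. There are $O(\log n)$ phases, so at most $T$ steps are used.

*One phase.* Suppose that the hypothesis and the conclusion of Lemma 1 hold. The set $\mathcal K$ is convex. It contains $f^*$, as one sees by taking $Z=\zeta\zeta^T$ with $\zeta=(\sqrt{c_i}a_i)_i$.

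Let $E_{ij}$ be the block matrix whose only nonzero block is $A_{ij}/\sqrt{c_ic_j}$, in position $(i,j)$. Within a chart, $\sum E_eE_e^T$ and $\sum E_e^TE_e$ are block diagonal, and by (3) their norms are at most $3nB^4H$. For independent centered $\xi_e$ with $|\xi_e|\le4T$, inequality (7) therefore gives

$$\sup_{u\in\mathcal K}|\langle\xi,u-f^*\rangle|\le\sum_{\text{charts}}2B\Big\|\sum_e\xi_eE_e\Big\|\le\mathcal W(H):=B^{22}\sqrt{nH},\tag{11}$$

except with probability $e^{-B/2}$.

Put $d=g^+-f^*$ and $b=f^*-R$. Apply (11) to $\xi=\tilde R-R$ and to $\xi_e=(\pi-\chi_e)b_e$. The projection satisfies $\langle g^+-\tilde R,d\rangle\le0$, so

$$\|d\|^2+\langle b,d\rangle\le\mathcal W(H).$$

Let $\Omega^+$ be the edges considered in line 3 that have $\chi_e=0$. The excess loss of $g^+$ over $f^*$ on $\Omega^+$ is

$$\sum_{e\in\Omega^+}(d_e^2+2b_ed_e)\le\|d\|^2+2(1-\pi)\langle b,d\rangle+2\mathcal W(H)\le4\mathcal W(H)-\tfrac12\|d\|^2.\tag{12}$$

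There are now two cases. If $\|d\|^2>2^{-11}H$, then (12) is negative because $H\ge B^{53}n$, so the candidate already beats the reference. Otherwise $g^+$ satisfies the hypothesis of Lemma 1 at scale $H/2$, and the argument continues in the next phase. Thus, except with probability $e^{-B/3}$, some candidate has excess loss at most $4\mathcal W(H_0)$ on its set $\Omega^+$.

*Combining the candidates.* Consider the first such phase. Condition on the history up to its edge expirations in line 3. This determines the candidate, and all edges of $\Omega^+$ then survive with the same probability. The expected excess loss of the best candidate on the survivors is therefore at most

$$4\mathcal W(H_0)+16|\Omega|e^{-B/3}.$$

Process the survivors in a fixed order with the exponentially weighted average of the candidates, revealing each value only after it has been predicted. The squared loss on $[-2,2]$ is $\frac1{32}$-exp-concave. With $N$ candidates, this forecaster therefore loses at most $32\log N$ more than the best one [3, Section 3.3]. Writing $X_e$ for its excess loss over $f^*$ at $e$, we obtain

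$$\mathbb E\sum_{e\text{ survives}}X_e\le5\mathcal W(H_0).\tag{13}$$

*Independent samples.* To predict an entry $e$ that occurs in the sample, output its value. Otherwise, let $\Omega$ consist of $e$ and the entries that occur exactly once in the sample. Draw the clocks conditionally on the survival of $e$, and run the procedure above until it predicts $e$. This never requires $R_e$. Doing so for every entry defines $\hat R$ in polynomial time.

Take $m+1$ independent draws from $P$, the last being the test entry, and condition on their multiset. The test entry is uniform among the $m+1$ draws. Repeated entries have excess loss at most zero. For every other choice of the test entry, $\Omega$ is the same set, and it is independent of the features. By (13),

$$\mathbb EL(\hat R)-L(f^*)\le\frac1{m+1}\,\mathbb E\sum_{e\in\Omega}\mathbb E[X_e\mid\Omega,\ e\text{ survives}]\le\frac{40\,\mathcal W(H_0)}{m+1}.$$

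Substituting the two values of $H_0$ gives the two bounds. In the one-sided case the input does not depend on the row factors, so the bound holds for every choice of them. □

### Proof of Corollary 1

Construct an $n^{-2}$-net of $\{M:\|M\|\le1\}$ in the spectral norm, of size $n^{O(k^2)}$. We may assume $k\le n$, since otherwise the one-sided and two-sided bounds can both be met by the memorizing predictor, whose excess risk is $O(n^2/m)$. Run the phases for every net point $M$, with $M_{ij}=\mathrm{diag}(0,M)$ for a row $i$ and a column $j$. Use the same clocks in all runs, and give all candidates to the forecaster.

Its additional loss is $O(k^2\log n)$. Replacing the best $M$ by its nearest net point changes the total loss on any subset of $\Omega$ by $O(1)$. Thus (13) and the rest of the proof still hold. □

### Proof of Proposition 1

It is NP-hard to decide whether there are signs $s_x\in\{\pm1\}$ that satisfy a list of clauses $s_{x_1}+s_{x_2}+s_{x_3}=-1$ [22]. Take as anchors the standard basis $\mathbf e_1,\mathbf e_2,\mathbf e_3$, the vector $q=(2,1,1)/3$, and the orthonormal basis

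$$g_1=(1,2,2)/3,\qquad g_2=(2,1,-2)/3,\qquad g_3=(2,-2,1)/3.$$

Add an unknown vector $w_x$ for each variable, and unknown vectors $t_1,t_2,t_3,y$ for each clause. Every vector indexes one row and one column. Prescribe, symmetrically, all inner products among the anchors, together with

$$\langle w_x,w_x\rangle=\langle t_a,t_a\rangle=1,\qquad\langle w_x,g_2\rangle=\langle w_x,g_3\rangle=\langle t_a,\mathbf e_b\rangle=0\quad(b\ne a),$$

$$\langle t_a,w_{x_a}\rangle=\langle y,t_a\rangle=(g_1)_a,\qquad\langle y,q\rangle=-2/9.$$

A satisfying assignment gives an exact fit with $w_x=s_xg_1$, $t_a=s_{x_a}\mathbf e_a$ and $y_a=s_{x_a}(g_1)_a$.

Conversely, suppose that factors in the unit ball exactly fit the entries of one clause, its variables and the anchors. A diagonal entry equal to one forces the row and column factors to coincide. After an orthogonal change of coordinates, the anchors are in place and the other vectors have the form above. The last equation then says that the clause is satisfied.

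For arbitrary factors, define $s_x$ as the sign of the predicted $(w_x,g_1)$ entry. By compactness, there is a universal $\delta_0>0$ such that total cost below $\delta_0$ forces these signs to satisfy every clause.

Now replace each row and column by $b$ copies, and prescribe whole blocks. A satisfiable instance still has cost zero. For an unsatisfiable instance, choosing one random copy of each row and column shows that every solution costs at least $\delta_0b^2$. This exceeds $n^{2-\delta}$ when $b$ is a sufficiently large polynomial in the size of the formula. □

### Proof of Proposition 2

Take $n_1=\lceil n/2\rceil$ rows with independent uniform signs as factors, and give every column the factor $1$. Let $R=f^*$. Let $P$ put mass $1/m$ on the first entry of each of the first $n_1-1$ rows, and the remaining mass on the last row.

Each of the first $n_1-1$ rows is missed by the sample with probability $(1-1/m)^m\ge1/4$. The only information about its sign is then its feature. This leaves an expected conditional variance that is a positive constant. Summing over these rows gives Bayes risk at least $cn/m$, while $L(f^*)=0$. □
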